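# Nonparametric inference on mean shapes with arbitrarily many landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-squared tests for extrinsic mean shapes need more observations than the shape space has dimensions. We construct tests and confidence regions without this restriction, for reflection and affine shapes of $k$ landmarks in $\mathbb R^m$ and for planar similarity shapes. The samples may be independent or matched. We assume a fourth moment condition, and that the eigenvalue gap $\delta$ identifying the mean is comparable to the largest eigenvalue. If $n\delta^2/\omega^2\ge\log^5n$, where $\omega^2\le m$ is a second moment of the embedded data, our test has asymptotically exact level and the power of a Gaussian norm test with known covariance. In particular, $k$ is unrestricted when the gap is bounded below. In an isotropic Gaussian landmark model with growing $k$ and signal strength, the test attains the maximin power with its exact constant, and the condition on $n$ is necessary up to the logarithmic factor. The result covers cases in which neither mean shape can be estimated consistently. The main tool is a linear expansion, with dimension-free remainder, for an estimator built from nonsymmetric products of subsample means.

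*AMS subject classification.* Primary 62R30, 62H15; Secondary 62G10, 62G20.

*Keywords and phrases.* Extrinsic mean, reflection shape, affine shape, high dimension, matched pairs, spectral projection.

## 1 Introduction

A $k$-ad is a configuration of $k$ landmarks in $\mathbb R^m$. In the extrinsic analysis of Hendriks and Landsman (1998) and Bhattacharya and Patrangenaru (2003, 2005), its shape is represented by a matrix. The mean shape is found by projecting the expectation of that matrix back onto the shape space. Bhattacharya (2008) computed this projection for reflection shapes, found its differential for reflection and affine shapes, and derived chi-squared tests for independent and matched samples.

That article also identified a limit of the method. As the dimension of the shape space approaches the sample size $n$, the resampled covariance matrices become singular or nearly so. With still more landmarks, the test statistics themselves are undefined. We ask how many landmarks a nonparametric comparison of mean shapes can tolerate, and what power it can retain.

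For Euclidean means, one can avoid inverting a covariance matrix by estimating the squared distance between the means without bias (Bai and Saranadasa (1996), Chen and Qin (2010)). Mean shapes are nonlinear functionals, and this device does not apply directly. When noise is spread over many landmarks, the sample mean shape can even be nearly orthogonal to the population mean shape. Its tangent space is then of no use for inference.

We show that the problem can nevertheless be reduced to a Euclidean one. We split the sample into blocks and *multiply* the embedded block means. The product is not symmetric, so its leading spectral projection is oblique. We insert this projection into Bhattacharya's formula for the mean. The resulting matrix generally lies outside the shape space, but it has the same linear term as the sample extrinsic mean. Its remainder is negligible in the norm that governs inner products of independent estimates, whatever the value of $k$.

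The closest earlier results are of three kinds.

- Ellingson, Patrangenaru and Ruymgaart (2013) treat a fixed distribution on an infinite dimensional shape space.
- Koltchinskii and Lounici (2017), Naumov, Spokoiny and Ulyanov (2019), Silin and Fan (2020) and Jirak and Wahl (2022) give distributional approximations for spectral projections. They expand the sample projection about the population one, and work where the former is consistent. Silin and Fan include a two sample test.
- Bao, Ding, Wang and Wang (2022), Fan, Li, Xia and Zheng (2024) and Wang, Yang and Han (2026) treat high dimensional spiked models with independent coordinates or elliptical symmetry.

We assume neither consistency nor such a model, and the two populations may have different spectra. To our knowledge, no test with asymptotically exact level was available in this generality, even for a single principal direction.

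Several ingredients have precedents. Asymmetry was used to reduce spectral bias by Yata and Aoshima (2010) and Chen, Cheng and Fan (2021). Products of independent block means occur in streaming principal component analysis (Mitliagkas, Caramanis and Jain (2013), Hardt and Price (2014)). Calibration by sign changes follows Canay, Romano and Shaikh (2017) and Wang and Xu (2022). The new steps are the cyclic estimator and its expansion.

Section 2 recalls the formulas for extrinsic means, and Section 3 introduces the norms we use. Section 4 proves the expansion (Theorem 4.1). Section 5 constructs the tests and determines their level and power (Theorem 5.1). Section 6 proves optimality in the Gaussian landmark model (Theorem 6.1). The level and power results are asymptotic in $n$, and the blocking is not intended for samples of a few dozen. Oriented similarity shapes with $m\ge3$ are not treated.

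## 2 Extrinsic Means on Shape Spaces

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hilbert–Schmidt inner product and norm, $\|\cdot\|_o$ for the operator norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The matrix with $a$ stacked above $b$ is $(a;b)$.

Fix $m$ and let $p=k-1>m$. After translation is removed by a Helmert matrix, a $k$-ad is an $m\times p$ matrix $x$, assumed to have rank $m$. The embeddings of its shape are
$$J(x)=x'(xx')^{-1}x\quad\text{(affine)},\qquad J(x)=x'x/\|x\|^2\quad\text{(reflection)}.$$

Let $Y$ be the embedding of a random shape with distribution $Q$. It is positive semidefinite, with $\|Y\|_o\le1$ and $\|Y\|^2\le m$. Let $\mu=\mathbb EY$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put
$$\delta=\lambda_m-\lambda_{m+1},\qquad \omega^2=\sup_{\|A\|=1}\mathbb E\langle A,Y\rangle^2 .\tag{2.1}$$
Then $\delta\le\|\mu\|\le\omega\le\sqrt m$. We always assume $\delta>0$.

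**Definition 2.1.** Suppose that $m$ eigenvalues of a real square matrix $M$, counted with multiplicity, are strictly larger in modulus than all the others. The *dominant projection* $\Pi(M)$ projects onto the sum of their generalized eigenspaces, along the sum of the remaining ones. If there is no such separation, set $\Pi(M)=0$.

Define
$$\mathcal P(\Pi,S)=\begin{cases}\Pi&\text{(affine)},\\ \Pi S\Pi+m^{-1}(1-\operatorname{tr}\Pi S)\,\Pi&\text{(reflection)}.\end{cases}\tag{2.2}$$

In proofs we use an eigenbasis of $\mu$. Thus $\mu=\operatorname{diag}(\Lambda,B)$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and all matrices are partitioned accordingly. For an $m\times m$ matrix $A$, put

- $A^\circ=0$ and $\Lambda_*=I$ in the affine case;
- $A^\circ=A-m^{-1}(\operatorname{tr}A)I$ and $\Lambda_*=\Lambda^\circ+I/m$ in the reflection case.

**Proposition 2.1.** *The extrinsic mean of $Q$ is unique, with embedding*
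$$P(\mu)=\mathcal P(\Pi(\mu),\mu)=\operatorname{diag}(\Lambda_*,0).$$
*The symmetric matrix $\psi=d_\mu P(Y-\mu)$ has blocks*
$$\psi_{11}=(Y_{11}-\Lambda)^\circ,\qquad \psi_{21}=\sum_{r\ge0}B^rY_{21}\Lambda^{-r-1}\Lambda_*,\qquad\psi_{22}=0.\tag{2.3}$$

*Proof.* These are Corollary 6.1, Theorem 6.2 and Propositions 7.1 and 7.2 of Bhattacharya (2008), with $(\lambda_a-\lambda_b)^{-1}$ written as a geometric series. The affine mean is due to Sugathadasa (2006). □

We write $\Sigma=\mathbb E\,\psi\otimes\psi$ for the covariance operator of $\psi$.

**Remark 2.1.** Identify the planar similarity shape of $z\in\mathbb C^{k-1}$ with the real plane spanned by $z$ and $iz$. The projection onto this plane is the real form of the Veronese–Whitney matrix $zz^*/\|z\|^2$. Sections 3–5 therefore cover Kendall's space $\Sigma_2^k$, as the affine case with $m=2$ and $p=2k-2$.

## 3 Two Norms for Random Matrices

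Mean squared error is too strong a measure for our purpose, because two independent errors can both be large and still have a small inner product. For a random matrix $X$, define instead
$$\nu(X)=\|\mathbb E XX'\|^{1/2},\qquad [X]=\|\mathbb E\,X\otimes X\|^{1/2}=\nu(\operatorname{vec}X).$$
In particular $[\psi]^2=\|\Sigma\|$, whereas $\mathbb E\|\psi\|^2=\operatorname{tr}\Sigma$.

**Lemma 3.1.** *Let $X$ and $W$ be independent. Let $\Theta$ be any random matrix with $\|\Theta\|_o\le1$, possibly dependent on both.*

*(a) Both $\nu$ and $[\cdot]$ are seminorms bounded by the $L^2$ norm. Also $\nu(X\Theta)\le\nu(X)$, and $\nu(AX)\le\|A\|_o\nu(X)$ for nonrandom $A$.*

*(b) $\|W'X\|_{L^2}\le\nu(W)\nu(X)$ and $\|\langle W,X\rangle\|_{L^2}\le[W][X]$.*

*(c) $[X\Theta W']\le\nu(X)\nu(W)$. If $X$ has $m$ columns, then $m^{-1/2}\nu(X)\le[X]\le m^{1/4}\nu(X)$.*

*Proof.* We have
$$\nu(X)=\sup\{\|D^{1/2}X\|_{L^2}:D\succeq0,\ \|D\|\le1\}.$$
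Together with $X\Theta\Theta'X'\preceq XX'$, this gives (a). Part (b) follows from $\mathbb E\|W'X\|^2=\langle\mathbb EWW',\mathbb EXX'\rangle$, applied to the matrices and to their vectorizations.

For (c), let tildes denote an independent copy of $(X,W,\Theta)$. Then
$$|\langle X\Theta W',\tilde X\tilde\Theta\tilde W'\rangle|\le\|X'\tilde X\|\,\|\tilde W'W\|.$$
The second moment of the left side is $[X\Theta W']^4$. The factors on the right are independent, with second moments $\nu(X)^4$ and $\nu(W)^4$. This proves the first claim. Taking $W=\Theta=I_m$ gives the upper bound on $[X]$. For the lower bound, sum $\|\mathbb Ex_jx_j'\|\le[X]^2$ over the columns $x_j$ of $X$. □

From now on suppose that $\lambda_1\le\kappa\delta$. In Sections 3 and 4, the constants $C,c>0$ depend only on $m$ and $\kappa$. Write the mean of $b$ independent copies of $Y$ as
$$S=\begin{pmatrix}A&G'\\G&H\end{pmatrix},\qquad\text{and put}\qquad\eta=\frac{\omega}{\delta\sqrt b},\quad\gamma=\frac{\nu(G)}\delta .$$

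**Lemma 3.2.** *If $X$ is independent of $S$, then*
$$\|A-\Lambda\|_{L^2}\le\sqrt m\,\delta\eta,\qquad\nu((H-B)X)\le\delta\eta\,\nu(X),\qquad\gamma\le C\min\{\eta,[\psi]/\sqrt b\}.$$

*Proof.* First, $\mathbb E\|A-\Lambda\|^2\le\mathbb E(\operatorname{tr}Y_{11})^2/b\le m\omega^2/b$.

Next let $V=\mathbb EXX'$, and let $D\succeq0$ with $\|D\|\le1$. Then
$$\begin{aligned}\mathbb E\operatorname{tr}\{D(H-B)V(H-B)\}&\le b^{-1}\mathbb E\operatorname{tr}(DY_{22}VY_{22})\\&\le b^{-1}\mathbb E\{\operatorname{tr}(DY_{22})\operatorname{tr}(VY_{22})\}\le\omega^2\|V\|/b .\end{aligned}$$
This proves the second bound.

Since $Y\succeq0$, we have $Y_{21}Y_{21}'\preceq(\operatorname{tr}Y_{11})Y_{22}$. The same argument gives $\nu(G)^2=\nu(Y_{21})^2/b\le\sqrt m\,\omega^2/b$, so $\gamma\le C\eta$.

Finally, the eigenvalues of $\Lambda_*$ lie in $[1/(\kappa m),1]$. In the reflection case this follows from $\lambda_m\ge\operatorname{tr}\Lambda/(\kappa m)$ and $\operatorname{tr}\Lambda\le1$. By (2.3), each entry of $Y_{21}$ equals the corresponding entry of $\psi_{21}$ times a nonrandom factor of size at most $\kappa^2m\delta$. Hence $\nu(Y_{21})\le C\delta[\psi]$. □

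## 4 The Cyclic Estimator and Its Linear Expansion

**Definition 4.1.** Let $L=2h+1$. Divide $Lb$ independent observations into $L$ blocks of size $b$. Denote the embedded block means by $S_j$, with indices taken modulo $L$. The *cyclic estimator* is
$$Z=\frac1L\sum_{j=0}^{L-1}\mathcal P\big(\Pi(S_{j+2h}\cdots S_{j+2}S_{j+1}),\,S_j\big).\tag{4.1}$$

The range of the dominant projection of a long product depends mainly on its leftmost factors, and the kernel depends mainly on its rightmost factors. These are independent, which removes the quadratic bias of an orthogonal projection. The next two lemmas make this precise.

Throughout this section, $\rho$ is a parameter and
$$\lambda_1\le\kappa\delta,\qquad h\ge6\kappa\log b,\qquad\eta\le\rho\le c,\tag{4.2}$$
where $c$ is sufficiently small. Since $\eta\ge b^{-1/2}$, this forces $b$ to be large. Put
$$q=\lambda_{m+1}+\delta/3,\qquad q_1=\lambda_m-\delta/3,\qquad\sigma=q_1^h/4 .$$
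Then $q/q_1\le1-1/(3\kappa)$, so $(q/q_1)^h\le b^{-2}$.

**Lemma 4.1.** *Let $M=S_h\cdots S_1$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ch\eta^2/\rho^2$ on which*
$$M=(I;t)\,D\,(I;s)'+\sigma\operatorname{diag}(0,EF'),\qquad\|D^{-1}\|_o\le1/(4\sigma).\tag{4.3}$$
*The event and the matrices depend only on $S_1,\dots,S_h$. With the matrices set to zero off $\mathcal E$,*
$$\nu(t),\nu(s)\le3\gamma,\qquad\nu(E),\nu(F)\le\eta,\qquad\nu((t-\ell)1_{\mathcal E}),\ \nu((s-\ell^*)1_{\mathcal E})\le6\rho\gamma,$$
*where*
$$\ell=\sum_{r=0}^{h-1}B^rG_{h-r}\Lambda^{-r-1},\qquad \ell^*=\sum_{r=0}^{h-1}B^rG_{1+r}\Lambda^{-r-1}.$$

*Proof.* Start with $t_0=0$, and define recursively
$$D_j=A_j+G_j't_{j-1},\qquad t_j=(G_j+H_jt_{j-1})D_j^{-1},$$
$$K_1=(H_1-G_1A_1^{-1}G_1')^{1/2},\qquad K_j=(H_j-t_jG_j')K_{j-1}\quad(j\ge2).$$
Let $\mathcal E_0$ be the whole sample space. Let $\mathcal E_j$ be the part of $\mathcal E_{j-1}$ on which
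$$\|D_j-\Lambda\|\le\rho\delta\qquad\text{and, if }j\ge2,\qquad\|G_j'K_{j-1}\|\le\delta\omega^{1/2}q^{j-2}.$$
The formulas for $t_j$ and $K_j$ are used on $\mathcal E_j$, where $\|D_j^{-1}\|_o\le1/q_1$. Off $\mathcal E_j$, both matrices are set to zero.

*Bounds.* The pair $(t_{j-1},K_{j-1})$ is independent of $S_j$. Lemmas 3.1 and 3.2 give
$$q_1\nu(t_j)\le\delta\gamma+q\,\nu(t_{j-1}),$$
so $\nu(t_j)\le3\gamma$ by induction. The Schur complement $K_1^2$ lies between $0$ and $H_1$, whence $\nu(K_1)^2\le\|B\|\le\omega$. A second induction gives
$$\nu(K_j)\le(\lambda_{m+1}+\delta\eta+3\delta\gamma)\,\omega^{1/2}q^{j-2}\le\omega^{1/2}q^{j-1}.$$
Consequently $\|D_j-\Lambda\|_{L^2}\le C\delta\eta$ and $\|G_j'K_{j-1}\|_{L^2}\le\gamma\delta\omega^{1/2}q^{j-2}$. By Markov's inequality, $\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le C\eta^2/\rho^2$.

*Linearization.* Put $\ell_0=0$ and $\ell_j=(G_j+B\ell_{j-1})\Lambda^{-1}$, so that $\ell_h=\ell$. Let $r_j=(t_j-\ell_j)1_{\mathcal E_j}$. On $\mathcal E_j$,
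$$r_j\Lambda=Br_{j-1}+(H_j-B)t_{j-1}-t_j(D_j-\Lambda).$$
Thus $\lambda_m\nu(r_j)\le\lambda_{m+1}\nu(r_{j-1})+6\delta\rho\gamma$, and so $\nu(r_j)\le6\rho\gamma$.

*Factorization.* On $\mathcal E_h$ we have
$$S_j\begin{pmatrix}I&0\\t_{j-1}&I\end{pmatrix}=\begin{pmatrix}I&0\\t_j&I\end{pmatrix}\begin{pmatrix}D_j&G_j'\\0&H_j-t_jG_j'\end{pmatrix}.$$
Applying these identities in turn gives
$$M=(I;t)D(I;s)'+\operatorname{diag}(0,K_hK_1),$$
where $D=D_h\cdots D_1=M_{11}$, $t=t_h=M_{21}M_{11}^{-1}$ and $s=M_{12}'(M_{11}')^{-1}$.

Take $F=\eta\omega^{-1/2}K_1$ and $E=\omega^{1/2}K_h/(\sigma\eta)$. Then (4.3) holds and $\nu(F)\le\eta$. Since $q\ge\delta/3$,
$$\nu(E)\le\frac{4\omega}{\eta q}\Big(\frac q{q_1}\Big)^h\le12b^{-3/2}\le\eta .$$

Finally, $s$ is obtained from $M'=S_1\cdots S_h$ exactly as $t$ is obtained from $M$. Apply the argument to the reversed blocks, and let $\mathcal E$ be the intersection of the two events. □

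The second lemma is deterministic. It imposes no bound on the norms of $t_i,s_i,E_i,F_i$ themselves.

**Lemma 4.2.** *Let $M_1$ and $M_2$ have the form (4.3), and let $0\le\beta\le1/4$. Suppose that, for $i\ne j$,*
$$\|s_i't_j\|,\ \|s_i'E_j\|,\ \|F_i't_j\|\le\beta,\qquad\|F_i'E_j\|\le1/4 .$$
*Then*
$$\Pi(M_2M_1)=(I;\hat t)(I+\hat s'\hat t)^{-1}(I;\hat s)',$$
*where $\hat t=t_2+E_2y$ and $\hat s=s_1+F_1y^*$, with $\|y\|_o,\|y^*\|_o\le\beta$. Moreover $\|\hat s'\hat t\|_o\le1/2$.*

*Proof.* Given $y_1,y_2$ of operator norm at most $\beta$, put $x_j=t_j+E_jy_j$. For $i\ne j$ we have $\|s_i'x_j\|_o\le1/2$ and $\|F_i'x_j\|_o\le2\beta$. Hence $z_i=F_i'x_j(I+s_i'x_j)^{-1}$ satisfies $\|z_i\|_o\le4\beta$. Direct multiplication gives
$$M_i(I;x_j)=(I;\ t_i+\sigma E_iz_iD_i^{-1})\,D_i(I+s_i'x_j).$$
The continuous map $(y_1,y_2)\mapsto(\sigma z_1D_1^{-1},\sigma z_2D_2^{-1})$ sends the product of the two balls into itself. By Brouwer's theorem it has a fixed point, which we now use.

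Let $\mathcal V_j$ be the column space of $(I;x_j)$. Then $M_i\mathcal V_j=\mathcal V_i$. The restriction of $M_2M_1$ to $\mathcal V_2$ has matrix
$$D_2(I+s_2'x_1)D_1(I+s_1'x_2).$$
Its inverse has operator norm at most $1/(4\sigma^2)$, so its $m$ eigenvalues have modulus at least $4\sigma^2$.

Identify $\mathbb R^p/\mathcal V_j$ with $\mathbb R^{p-m}$ through $(u_1;u_2)\mapsto u_2-x_ju_1$. The map induced by $M_i$ between the quotients is $\sigma E_i(F_i'-z_is_i')$. Also $\|(F_i'-z_is_i')E_j\|_o\le1/2$. Spectral radius is invariant under cyclic permutation of factors, so the remaining eigenvalues of $M_2M_1$ have modulus at most $\sigma^2/4$.

Thus $\mathcal V_2$ is the range of $\Pi(M_2M_1)$, and we take $\hat t=x_2$. The hypotheses are preserved by transposition. Applying the argument to $M_1'M_2'$ shows that the range of $\Pi(M_2M_1)'$ is spanned by $(I;\hat s)$, with $\hat s$ as stated. These two ranges determine the projection. Lastly, $\|\hat s'\hat t\|_o\le\beta+3\beta^2\le1/2$. □

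**Theorem 4.1.** *Assume (4.2), and let $\bar\psi$ be the average of $\psi$ over the $Lb$ observations. There is an event $\mathcal E$, determined by these observations, such that*
$$\Pr(\mathcal E^c)\le\frac{CL^2\eta^2}{\rho^2},\qquad\big[(Z-P(\mu)-\bar\psi)1_{\mathcal E}\big]\le C\rho\,\frac{[\psi]}{\sqrt b}=C\rho\sqrt L\,[\bar\psi].$$
*The constants depend only on $m$ and $\kappa$.*

*Proof.* Consider the term $j=0$ of (4.1). Apply Lemma 4.1 to the independent products $M_1=S_h\cdots S_1$ and $M_2=S_{2h}\cdots S_{h+1}$.

By Lemma 3.1(b), the first three products in the hypothesis of Lemma 4.2 have $L^2$ norm at most $C\eta\gamma$. The fourth has $L^2$ norm at most $\eta^2$. That lemma therefore applies with $\beta=\rho\gamma$, outside an event of probability at most $Ch\eta^2/\rho^2$. (If $\gamma=0$, the first three products vanish almost surely.) On the exceptional event set $\hat t=\hat s=0$.

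Let $X=(t_2,\gamma E_2)$ and $W=(s_1,\gamma F_1)$. Then $X$, $W$ and $S_0$ are independent, and $\nu(X),\nu(W)\le4\gamma$. Moreover $\hat t=X\Theta_1$ and $\hat s=W\Theta_2$ with $\|\Theta_i\|_o\le2$. Lemmas 3.1 and 3.2 show that each of
$$\hat s'\hat t,\qquad\hat s'G_0,\qquad G_0'\hat t,\qquad\hat s'H_0\hat t\tag{4.4}$$
has $L^2$ norm at most $C\gamma^2$.

Put $\Theta=(I+\hat s'\hat t)^{-1}$ and $\hat A=(I;\hat s)'S_0(I;\hat t)$. Off the exceptional event, the term under consideration is $(I;\hat t)\hat\Lambda(I;\hat s)'$, where
$$\hat\Lambda=\Theta\quad\text{(affine)},\qquad\hat\Lambda=\Theta\hat A\Theta+m^{-1}(1-\operatorname{tr}\Theta\hat A)\Theta\quad\text{(reflection)}.$$
Since $\|\Theta\|_o\le2$ and $\|A_0\|_o\le1$, the bounds on (4.4) give
$$\|\hat\Lambda-\Lambda_*-(A_0-\Lambda)^\circ\|_{L^2}\le C\gamma^2.\tag{4.5}$$
After excluding a further event of probability at most $C\eta^2/\rho^2$, we also have $\|\hat\Lambda-\Lambda_*\|\le\rho$.

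Take $\ell$ from $M_2$ and $\ell^*$ from $M_1$. Define $R$ by
$$(I;\hat t)\hat\Lambda(I;\hat s)'-P(\mu)=\begin{pmatrix}(A_0-\Lambda)^\circ&\Lambda_*\ell^{*\prime}\\ \ell\Lambda_*&0\end{pmatrix}+R .\tag{4.6}$$
We bound the blocks of $R$, multiplied by the indicator of the remaining event, in the norm $[\cdot]$.

- The block $R_{11}$ is bounded by $C\gamma^2$, by (4.5).
- We have $R_{21}=(t_2-\ell+E_2y)\Lambda_*+\hat t(\hat\Lambda-\Lambda_*)$, which is bounded by $C\rho\gamma$. The block $R_{12}$ is treated in the same way.
- We have $R_{22}=X\Theta_1\hat\Lambda\Theta_2'W'$, which is bounded by $C\gamma^2$, by Lemma 3.1(c).

Since $\gamma\le C\rho$, the total is at most $C\rho\gamma$.

Now intersect the events for all $L$ cyclic shifts, and average (4.6). Both $\ell$ and $\ell^*$ average to $\sum_{r<h}B^r\bar G\Lambda^{-r-1}$, where $\bar G=L^{-1}\sum_jG_j$. The averaged linear term is therefore $\bar\psi$, apart from the tail of the series in (2.3). This tail satisfies
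$$\nu\Big(\sum_{r\ge h}B^r\bar G\Lambda^{-r-1}\Big)\le(\lambda_{m+1}/\lambda_m)^h\gamma\le b^{-6}\gamma\le\rho\gamma .$$
The bound $\gamma\le C[\psi]/\sqrt b$ from Lemma 3.2 finishes the proof. □

## 5 Two Sample Tests

Consider samples of sizes $n_1,n_2$ from $Q_1,Q_2$. They are either independent, or the two coordinates of an iid sample of matched pairs. A subscript $i$ marks quantities belonging to $Q_i$. Let
$$\Delta=P(\mu_1)-P(\mu_2).$$
We test $H_0:\Delta=0$. The two distributions may differ in other respects.

### 5.1 Construction

Divide sample $i$ into $N\ge2$ groups. Divide each group into $L_i=2h_i+1$ blocks of equal size $b_i$. For matched pairs, use the same division in both samples. Fewer than $NL_i$ observations are discarded, which is a vanishing fraction under (A2) below. We let $n_i=NL_ib_i$ denote the number retained.

Let $Z_{ia}$ be the cyclic estimator from group $a$ of sample $i$, and put $\hat\Delta_a=Z_{1a}-Z_{2a}$. For $e\in\{-1,1\}^N$ define
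$$T(e)=\frac1{N(N-1)}\sum_{a\ne l}e_ae_l\langle\hat\Delta_a,\hat\Delta_l\rangle .$$
With $\mathbf 1=(1,\dots,1)$, we reject $H_0$ at level $\alpha\in(0,1)$ when
$$2^{-N}\#\{e:T(e)\ge T(\mathbf 1)\}\le\alpha.\tag{5.1}$$
No covariance matrix is estimated. All computations take place in the span of the rows of the data, which has dimension at most $m(n_1+n_2)$.

### 5.2 Level and power

Let $\bar\psi_i$ be the average of $\psi_i$ over sample $i$, and put
$$\Omega=\operatorname{Cov}(\bar\psi_1-\bar\psi_2),\qquad v=\|\Omega\|.$$
As a benchmark, suppose that one observed $\Delta+g$, with $g\sim N(0,\Omega)$ and $\Omega$ known. The norm test would have power
$$\pi(\Delta,\Omega)=\Pr(\|\Delta+g\|^2>c_\alpha),\qquad\text{where }\Pr(\|g\|^2>c_\alpha)=\alpha .$$

We consider any sequence of problems in which $n=\min(n_1,n_2)\to\infty$. The distributions and $k$ may vary along the sequence, while $m,\alpha,\kappa,K_0$ are fixed. For $i=1,2$ assume the following.

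**(A1)** $\lambda_1(\mu_i)\le\kappa\delta_i$.

**(A2)** $N\to\infty$, $h_i\ge6\kappa\log n_i$, and $\epsilon_i:=N^3L_i^4\omega_i^2/(n_i\delta_i^2)\to0$.

**(A3)** $v>0$, and there are positive semidefinite operators $\Gamma_i$ with $\|\Gamma_i\|/n_i\le K_0v$ such that
$$\|\langle\psi_i,A\rangle\|_{L^4}^2\le\langle\Gamma_iA,A\rangle\quad\text{for all }A.$$

For independent samples with $v>0$, (A3) holds if the nondegenerate linear functionals of $\psi_i$ have kurtosis at most $K_0^2$. One takes $\Gamma_i=K_0\Sigma_i$. For matched pairs, it suffices that in addition the correlations of $\langle\psi_1,A\rangle$ and $\langle\psi_2,A\rangle$ are at most some fixed $r<1$. Indeed, then $\Omega\succeq(1-r)(\Sigma_1+\Sigma_2)/n$.

**Theorem 5.1.** *Under (A1)–(A3), the test (5.1) satisfies*
$$\Pr(\text{reject }H_0)-\pi(\Delta,\Omega)\longrightarrow0 .$$
*In particular, its rejection probability tends to $\alpha$ under $H_0$.*

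*Proof.* *Step 1: reduction to a Euclidean statistic.* Apply Theorem 4.1 to each group of sample $i$, with $\rho^2=\epsilon_i^{1/2}/(NL_i)$. Here $\eta^2=\epsilon_i/(N^2L_i^3)$, so (4.2) holds eventually. The exceptional events have total probability $O(\epsilon_1^{1/2}+\epsilon_2^{1/2})$. Outside them,
$$\hat\Delta_a=\Delta+\zeta_a+R_a .$$
Here $\zeta_a$ is the difference of the group averages of $\psi_1$ and $\psi_2$. The term $R_a$ is the difference of the two remainders, each multiplied by the indicator of its own event. The pairs $(\zeta_a,R_a)$ are independent, $\zeta_a$ is centered with covariance $N\Omega$, and
$$[R_a]^2\le C\sum_i\epsilon_i^{1/2}\|\Sigma_i\|/n_i=o(v),$$
because $\Sigma_i\preceq\Gamma_i$.

Let $T^0(e)$ be the statistic computed from $\Delta+\zeta_a$, and put
$$V_a=\frac1{N-1}\sum_{l\ne a}e_l(\Delta+\zeta_l).$$
Outside the exceptional events,
$$T(e)-T^0(e)=\frac2N\sum_ae_a\langle R_a,V_a\rangle+\frac1{N(N-1)}\sum_{a\ne l}e_ae_l\langle R_a,R_l\rangle .$$
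The matrix $V_a$ is independent of $R_a$, and $[V_a]\le\|\Delta\|+\sqrt{2v}$. By Lemma 3.1(b), the right side has $L^2$ norm $o(v+\|\Delta\|^2)$, uniformly in $e$.

By passing to subsequences, we may assume that $\|\Delta\|^2/v$ either tends to infinity or is bounded. Below, $e$ and $e'$ are independent uniform sign vectors, independent of the data.

*Step 2: distant alternatives.* Suppose that $\|\Delta\|^2/v\to\infty$. The statistic $T^0(\mathbf 1)$ has mean $\|\Delta\|^2$ and variance at most $4v\|\Delta\|^2+4v^2$. On the other hand,
$$\mathbb E\,T^0(e)^2=\frac{2\|\Delta\otimes\Delta+N\Omega\|^2}{N(N-1)}=o(\|\Delta\|^4).$$
Hence the left side of (5.1) tends to zero in probability. Chebyshev's inequality also gives $\pi(\Delta,\Omega)\to1$. From now on suppose that $\|\Delta\|^2=O(v)$.

*Step 3: Gaussian replacement.* Write $\zeta_a=N\sum_{u\in a}\xi_u$ as a sum over independent sampling units. For independent samples, $\xi_u$ is a copy of $\psi_1/n_1$ or of $-\psi_2/n_2$. For pairs, it is a copy of $(\psi_1-\psi_2)/n$.

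Say that $\Gamma$ *dominates* $\xi$ if $\|\langle\xi,A\rangle\|_{L^4}^2\le\langle\Gamma A,A\rangle$ for all $A$. If $\xi$ is centered, then $2\Gamma$ dominates a centered Gaussian with the same covariance. A sum of independent centered terms is dominated by twice the sum of their dominating operators.

Fix $e,e'$, and replace the $\xi_u$ one at a time by independent centered Gaussians with the same covariances. By (A3), each $\xi_u$ and its replacement are dominated by an operator $\Gamma_u$ with $\|\Gamma_u\|=O(v/n_i)$, where $n_i$ is the size of its sample. At every stage, $V_a$ is dominated by
$$\Gamma=C(\Delta\otimes\Delta+\Gamma_1/n_1+\Gamma_2/n_2),\qquad\|\Gamma\|=O(v).$$
For $u\in a$, condition on $V_a$, diagonalize $\Gamma_u$ and apply Minkowski's inequality. This gives
$$\|\langle\xi_u,V_a\rangle\|_{L^4}^2\le\|\langle\Gamma_uV_a,V_a\rangle\|_{L^2}\le\operatorname{tr}(\Gamma_u\Gamma)=O(v^2/n_i).$$

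The statistic $T^0(e)$ is affine in $\xi_u$, with linear part $2e_a\langle\xi_u,V_a\rangle$. Let $f$ be a smooth compactly supported function of the triple
$$v^{-1}\big(T^0(\mathbf 1),T^0(e),T^0(e')\big).\tag{5.2}$$
In a Taylor expansion in $\xi_u$, the terms of order at most two have the same expectation before and after replacement. The third order error is $O(n_i^{-3/2})$. The total change in $\mathbb Ef$ is therefore $O(n^{-1/2})$, uniformly in the signs. We may thus take the $\zeta_a$ to be Gaussian.

*Step 4: the Gaussian statistic.* Put $g_e=N^{-1}\sum_ae_a\zeta_a$ and $\bar e=N^{-1}\sum_ae_a$. Then
$$\frac{N-1}N\,T^0(e)=\|\bar e\Delta+g_e\|^2-N^{-2}\sum_a\|\Delta+\zeta_a\|^2 .$$
The subtracted term is $\operatorname{tr}\Omega+o_P(v)$, since $N^{-2}\sum_a\|\zeta_a\|^2$ has variance $2v^2/N$.

Given the signs, $(g_{\mathbf 1},g_e,g_{e'})$ has covariance $\mathsf C\otimes\Omega$, where $\mathsf C$ is the Gram matrix of $\mathbf 1,e,e'$ divided by $N$. We can represent it as $\mathsf C^{1/2}$ applied to three independent $N(0,\Omega)$ vectors $g^1,g^2,g^3$. The rows of $\mathsf C^{1/2}$ are unit vectors, and $\mathsf C\to I_3$ in probability. Moreover $\langle\Delta,g^j\rangle$ and $\langle g^j,g^l\rangle-1_{j=l}\operatorname{tr}\Omega$ are $O_P(v)$. It follows that (5.2) has the same limit laws as the tight sequence
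$$v^{-1}\big(\|\Delta+g^1\|^2-\operatorname{tr}\Omega,\ \|g^2\|^2-\operatorname{tr}\Omega,\ \|g^3\|^2-\operatorname{tr}\Omega\big).$$

Along a subsequence, this converges to a triple of independent variables with distribution functions $F_1,F_0,F_0$. These functions are continuous. Indeed, each coordinate has variance at least $2$. Also, Theorem 8 of Carbery and Wright (2001) gives $\Pr(|f|\le t\|f\|_{L^2})\le C\sqrt t$, with $C$ absolute, for every nonzero polynomial $f$ of degree at most two in Gaussian variables.

Along a further subsequence, the ordered eigenvalues of $\Omega/v$ converge to numbers $a_1\ge a_2\ge\dots\ge0$. Then $F_0$ is the law of $\sum_ja_j(\chi_j^2-1)$, with independent standard normal $\chi_j$, plus an independent $N(0,2-2\sum_ja_j^2)$ variable. Its support is a half-line or the whole line, so its $(1-\alpha)$-quantile $c_0$ is unique.

We finish with the argument of Hoeffding (1952). At each point $x$, the conditional distribution function of $T(e)/v$ given the data has mean tending to $F_0(x)$ and second moment tending to $F_0(x)^2$. It therefore converges to $F_0$ uniformly, in probability. The rejection probability and $\pi(\Delta,\Omega)$ both tend to $1-F_1(c_0)$. □

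One choice of tuning parameters serves for all $k$ and all distributions:
$$N=\lceil\log\log n\rceil,\qquad h_i=\lceil N\log n_i\rceil .\tag{5.3}$$

**Corollary 5.1.** *(a) With (5.3), condition (A2) holds for large $n$ whenever $n_i\delta_i^2/(\omega_i^2\log^5n_i)$ is bounded away from zero.*

*(b) Fix $\delta_0>0$ and $K_0$, and use (5.3). The convergence in Theorem 5.1 is uniform over all $k$ and all distributions satisfying (A3) and $\delta_1,\delta_2\ge\delta_0$.*

*Proof.* For (a), note that $N^3L_i^4=O(N^7\log^4n_i)=o(\log^5n_i)$. For (b), take $\kappa=1/\delta_0$ and recall that $\omega_i^2\le m$. Theorem 5.1 then applies along every sequence in the class. □

**Corollary 5.2.** *Consider one sample satisfying (A1)–(A3), with $\Omega=\Sigma/n$. For a candidate shape $x$, apply (5.1) with $\hat\Delta_a=Z_a-J(x)$. The candidates that are not rejected form a confidence region for the extrinsic mean, with coverage tending to $1-\alpha$.*

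*Proof.* Repeat the proof of Theorem 5.1 with $\psi_2=0$ and no remainder from a second sample. □

**Remark 5.1.** Suppose that the matched pairs are exchangeable, or that the samples are independent, equally divided and have $Q_1=Q_2$. Then the $\hat\Delta_a$ are independent and symmetric. In these cases (5.1) has level at most $\alpha$ in finite samples, without (A1)–(A3).

## 6 Application to the Gaussian Landmark Model

Let
$$x=\sqrt\theta\,U'+W,\tag{6.1}$$
where $U$ is a $p\times m$ matrix with $U'U=I$, and $W$ has independent standard normal entries. This is the isotropic landmark perturbation model, for a template with equal singular values.

We take independent samples of size $n$ with templates $U_1,U_2$, and observe their affine or reflection shapes. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put
$$d=m(p-m),\qquad\tau=\frac{n\theta\,\|U_1U_1'-U_2U_2'\|^2}{4\sqrt{2d}} .$$
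The lower bounds below use the standard mixture method (Ingster and Suslina (2003)). The scale in part (c) is the familiar one for detecting a spike; see Onatski, Moreira and Hallin (2013).

**Theorem 6.1.** *Let $n,p,\theta\to\infty$. In (a) and (b), assume that $n\ge(1+p/\theta^2)\log^5n$.*

*(a) The test (5.1), tuned by (5.3), has power $\Phi(\tau-z_\alpha)+o(1)$, uniformly in $U_1,U_2$.*

*(b) Consider any tests, even ones that observe the registered configurations $x$ themselves. Suppose their size is at most $\alpha+o(1)$ over all $U_1=U_2$ and all common signal strengths in $[\theta/2,\theta]$, as it is for the test in (a). For each fixed $\tau_0>0$, their minimum power over $\{\tau=\tau_0\}$ is at most $\Phi(\tau_0-z_\alpha)+o(1)$.*

*(c) Suppose that $n\theta^2/p\to0$. Then any test based on the shapes, with size at most $\alpha+o(1)$, has power at most $\alpha+o(1)$ at some pair with $\|U_1U_1'-U_2U_2'\|^2\ge m$.*

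*(d) Suppose that $n\theta/p\to0$. For every estimator $\hat P$ based on one sample and taking values in the embedded shape space, $\inf_U\mathbb E\langle\hat P,P(\mu)\rangle\to0$. In particular, no such estimator is uniformly consistent.*

*Proof.* (a) Choose coordinates with $U=(I;0)$, and write $x=(a,\xi)$, where $a$ is $m\times m$. We have $Y=x'\Xi x/c_1$, where

- $c_1=\theta+p$ and $\Xi=c_1(xx')^{-1}$ in the affine case;
- $c_1=m(\theta+p)$ and $\Xi=c_1I/\|x\|^2$ in the reflection case.

The matrix $xx'/(\theta+p)-I$ is $O((\theta+p)^{-1/2})$ in every $L^q$. The probability that its norm exceeds $1/2$ therefore decays faster than every power of $\theta+p$. On that event, use $xx'\succeq\xi\xi'$ and the boundedness of each fixed inverse Wishart moment as $p\to\infty$. It follows that $\Xi\to I$ in every $L^q$.

The law of $Y$ is invariant under conjugation by $O(m)\times O(p-m)$. Hence $\Lambda$ and $B$ are scalar matrices. Taking traces gives $\lambda_1\sim\theta/c_1$ and $\lambda_{m+1}\sim m/c_1$. Thus $\delta\sim\theta/c_1$, and (A1) holds eventually with $\kappa=2$. The mean is $P(\mu)=c_2UU'$, where $c_2=1$ in the affine case and $c_2=1/m$ in the reflection case.

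For symmetric $A$ with $\|A\|=1$,
$$|\langle A,Y\rangle|\le c_1^{-1}\|\Xi\|_o\operatorname{tr}(x|A|x'),\qquad\|\operatorname{tr}(x|A|x')\|_{L^4}\le C(\theta+\sqrt p).$$
So $\omega^2/\delta^2\le C(1+p/\theta^2)$, and Corollary 5.1(a) gives (A2).

By (2.3), $\psi_{21}=c_2\,\xi'\Xi a/(c_1\delta)$. Here $\sqrt\theta\,\Xi a/(c_1\delta)\to I$ in $L^8$, and $\|\xi A\|_{L^8}\le C\|A\|$ for every $(p-m)\times m$ matrix $A$. Uniformly in such $A$, we obtain
$$\langle\psi_{21},A\rangle=c_2\theta^{-1/2}\{\operatorname{tr}(\xi A)+o_{L^4}(\|A\|)\}.$$
The block $\psi_{11}$ is either zero or $(a'a-\theta I)^\circ/\|x\|^2$. It has fixed dimension and is $O(\theta^{-1/2})$ in $L^4$.

Let $\mathcal T_U$ be the orthogonal projection onto the $d$-dimensional space of symmetric matrices with zero diagonal blocks. The preceding estimates give
$$\|\Sigma-2c_2^2\theta^{-1}\mathcal T_U\|=o(\sqrt d/\theta),\qquad\|\Sigma\|_o=O(1/\theta).$$
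Thus $v\asymp\sqrt d/(n\theta)$. Condition (A3) holds with $\Gamma_i$ equal to $C/\theta$ times the projection onto the tangent space at $P(\mu_i)$. All these verifications also hold for signal strengths in $[\theta/2,\theta]$.

Theorem 5.1 now applies. If $\tau\to\infty$, the power tends to one. If $\tau$ is bounded, then $\|U_1U_1'-U_2U_2'\|\to0$, and hence $\|\mathcal T_{U_1}-\mathcal T_{U_2}\|_o\to0$. In that case
$$v\sim\frac{4c_2^2\sqrt d}{n\theta},\qquad\|\Omega\|_o=o(v),\qquad\frac{\|\Delta\|^2}{\sqrt2\,v}=\tau+o(1).$$
The central limit theorem for weighted chi-squared sums gives $\pi(\Delta,\Omega)=\Phi(\tau-z_\alpha)+o(1)$. Uniformity follows by taking subsequences.

(b) Let $W_0$ be a standard Gaussian $(p-m)\times m$ matrix, and put $O=W_0(W_0'W_0)^{-1/2}$. Take
$$U_1=(\sqrt{1-r^2}\,I;\ rO),\qquad U_2=(\sqrt{1-r^2}\,I;\ -rO).$$
Then $\|U_1U_1'-U_2U_2'\|^2=8mr^2(1-r^2)$. Choose $r\to0$ so that $\tau=\tau_0$. This gives $2n\theta r^2m\sim\tau_0\sqrt{2d}$.

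Compare this mixture with the null hypothesis that has common template $(I;0)$ and strength $\theta(1-r^2)$. The first $m$ columns of the data have the same law under both. A sufficient statistic for the comparison is $y=\sqrt{n/2}\,(\bar\xi_1-\bar\xi_2)$. It is standard Gaussian under the null, and is shifted by $\sqrt{2n\theta}\,rO'$ under the alternative.

Replacing $O$ by $W_0/\sqrt{p-m}$ changes this shift by $O_P(d^{1/4}p^{-1/2})=o_P(1)$. It therefore changes the mixture by $o(1)$ in total variation. After the replacement, $y\sim N(0,(1+\beta_n)I_d)$ with $\beta_n\sim\tau_0\sqrt{2/d}$. The Neyman–Pearson test rejects for large $\|y\|^2$, and its power tends to $\Phi(\tau_0-z_\alpha)$. Minimum power is at most average power, which proves (b).

(c) Let $u$ be one coordinate of a uniform unit vector in $\mathbb R^p$. Comparison of its even moments with Gaussian moments gives
$$\mathbb Ee^{tu^2}\le(1-2t/p)^{-1/2},\qquad0\le t<p/2.\tag{6.2}$$

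Multiplying the rows of each $x$ by independent random signs does not change its shape. It is therefore enough to consider tests based on the signed configurations. Draw $U$ uniformly, and take at most $2n$ signed configurations with this template. Let $\tilde U$ be an independent copy of $U$, and denote their columns by $u_j$ and $\tilde u_j$. The likelihood ratio with respect to pure noise has second moment at most
$$\mathbb E\prod_{j=1}^m\cosh(\theta\langle u_j,\tilde u_j\rangle)^{2n}\le\mathbb Ee^{mn\theta^2u^2}\longrightarrow1 .$$
Here we used $\cosh t\le e^{t^2/2}$, Hölder's inequality and (6.2).

Consequently both the mixture with a common uniform template and the mixture with two independent uniform templates are within $o(1)$ of pure noise in total variation. Under the latter, $\|U_1U_1'-U_2U_2'\|^2\to2m$ in probability. This proves (c).

(d) Again draw $U$ uniformly. The mutual information between $U$ and the sample is at most the Kullback–Leibler divergence from pure noise, which is $nm\theta/2$. Let $\hat\Pi$ be the orthogonal projection onto the range of $\hat P$. Then
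$$0\le\langle\hat P,P(\mu)\rangle\le\operatorname{tr}(\hat\Pi UU').$$
If $\tilde U$ is uniform and independent of the data, $\operatorname{tr}(\hat\Pi\tilde U\tilde U')$ is a sum of $m^2$ terms, each distributed as $u^2$. Apply the variational inequality for relative entropy, then Hölder's inequality and (6.2), with $t=p/(4m^2)$. This gives
$$t\,\mathbb E\operatorname{tr}(\hat\Pi UU')\le nm\theta/2+\log\sqrt2 .$$
Dividing by $t$ proves (d). □

**Remark 6.1.** Take $\theta=\sqrt p$ and $n\sim p^{1/4}$. Parts (a), (b) and (d) then hold together. Neither mean shape can be estimated consistently, yet their equality can be tested with asymptotically exact level and maximin power.

This example also explains why $Z$ must leave the shape space. Here $[\bar\psi]\to0$, while by (d) any estimator inside the space has, for some $U$, an error of order one in the direction $P(\mu)$. No such estimator has a linear expansion with a uniformly negligible remainder.
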